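# SIGN CHANGES OF PRINCIPAL MINORS, NEGATIVE EIGENVALUES AND THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

The principal minors of a matrix of exact order $k$ change sign once or twice as their order grows. We study what any number of sign changes forces. Interpolate the principal minors of an arbitrary real square matrix multilinearly over the unit cube. We prove that each component of the zero set meets the union of the faces of dimension at most three in a nonempty connected set. This has three consequences.

First, if the principal minors of three consecutive orders have one strict sign and those of the next three have the opposite strict sign, then the matrix has a negative eigenvalue, whatever its other minors are. Second, for every prescription of one strict sign per order, we determine all possible numbers of negative eigenvalues. Descartes' rule is exact for all matrices with these signs if and only if the sign changes are at least three apart. Third, for nondegenerate data, we obtain lower bounds on the number of solutions of the linear complementarity problem that refine those of degree theory. The bounds are attained for every sign sequence whose changes are at least three apart.

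*AMS subject classification.* Primary: 90C33. Secondary: 15A18, 15B35.

*Key words.* Linear complementarity problem, exact order matrices, principal minors, sign reversal, Descartes' rule, degree.

## 0. Notation

All matrices are real, and $N=\{1,\dots,n\}$. For $A\in R^{n\times n}$ and $J,K\subseteq N$, the submatrix with rows $J$ and columns $K$ is $A_{JK}$. The principal minor of order $0$ is $1$, and $\chi_J=\operatorname{sgn}\det A_{JJ}$. We call $A$ *nondegenerate* if no $\chi_J$ is zero. Inequalities between vectors or matrices are entrywise, $\top$ denotes transposition, and $u^+=\max(u,0)$, $u^-=\max(-u,0)$. The cone generated by the columns of $-A$ is $\operatorname{pos}(-A)$. A *positive diagonal matrix* is a diagonal matrix with positive diagonal entries. The matrix $A$ *reverses the sign* of $x$ if $x_i(Ax)_i\le 0$ for all $i$.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for vectors $w,z$ with

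$$w-Az=q,\qquad w\ge0,\quad z\ge 0,\quad w^\top z=0. \tag{1.1}$$

We write $m(q)$ for the number of solutions and call $\{i:z_i>0\}$ the *support* of a solution. The vector $q$ is *nondegenerate* if $w+z>0$ for every solution.

A central aim of the theory is to read the behaviour of (1.1) from the signs of the principal minors of $A$. If they are all positive ($A$ is a $P$-matrix), then $m(q)=1$ for every $q$ (Samelson, Thrall and Wesler 1958, Murty 1972). Such a matrix reverses the sign of no nonzero vector (Gale and Nikaido 1965), so it has no negative eigenvalue. For $N$-matrices, whose principal minors of positive order are negative, the solutions were counted by Kojima and Saigal (1979) and Mohan and Sridhar (1992).

Building on Olech, Parthasarathy and Ravindran (1991), Mohan, Parthasarathy and Sridhar (1994) introduced the $P$- and $N$-matrices of *exact order* $k$, in which the minors of the $k$ highest orders take the opposite sign. They counted solutions for $k=1$ and decided, for $k=2$, when (1.1) is solvable for all $q$. Their main results assume $n\ge k+3$, and they give $3\times3$ matrices for which the count fails. Gowda (1993) treated the negative $N$-matrices of exact order 1 by degree theory. Sridhar (1996) proved that, for every $k$ and $n\ge k+3$, solvability for all $q$ is equivalent to the degree being $\pm1$.

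In these classes the sign changes at most twice, and if it changes twice then the first change is at order 1. One can then use a special fact: when the principal minors of orders 1, 2 and 3 are negative, $SAS<0$ for some diagonal matrix $S$ with diagonal entries $\pm1$ (Mohan and Sridhar 1992). That fact says nothing about a change of sign at a high order. We show that such changes have effects of their own, and that the number three governs all of them.

**DEFINITION 1.1.** The matrix $A$ has *sign sequence* $\varepsilon=(\varepsilon_0,\dots,\varepsilon_n)$, where $\varepsilon_0=1$ and $\varepsilon_k=\pm1$, if $\chi_J=\varepsilon_{|J|}$ for all $J$. A *change* of $\varepsilon$ is an index $k$ with $\varepsilon_k\ne\varepsilon_{k-1}$. List the changes in increasing order and cut the list wherever two successive ones differ by at least 3. The resulting groups are the *clusters*. We write $s(\varepsilon)$ for the number of changes and $c(\varepsilon)$ for the number of *odd* clusters, that is, those with an odd number of changes.

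An $N$-matrix of exact order $k$, $1\le k<n$, has changes $1$ and $n-k+1$. They lie in different clusters exactly when $n\ge k+3$.

**EXAMPLE 1.1.** The matrices

$$C_2=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad C_3=\begin{bmatrix}-1&2&3\\3&-1&2\\2&3&-1\end{bmatrix}$$

have sign sequences $(+,-,+)$ and $(+,-,-,+)$. In both cases $s=2$ and $c=0$. The eigenvalues of $C_2$ are $-1\pm i$, and those of $C_3$ are $4$ and $(-7\pm i\sqrt3)/2$. Thus two nearby changes can cancel and leave no negative eigenvalue.

Our results show that changes in different clusters never cancel in this way.

(a) If the principal minors of six consecutive orders have the strict signs $+++---$ or $---+++$, then $A$ has a negative eigenvalue with a one-dimensional eigenspace. Nothing is assumed about the other minors (Theorem 4.2).

(b) Over all matrices with sign sequence $\varepsilon$, the number of negative eigenvalues, counted with multiplicity, takes exactly the values $c(\varepsilon),c(\varepsilon)+2,\dots,s(\varepsilon)$ (Theorem 4.3).

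(c) If $A$ has sign sequence $\varepsilon$, and $q\in\operatorname{pos}(-A)$ and $q'>0$ are nondegenerate, then $m(q)+m(q')\ge 2c(\varepsilon)+2$. This is a case of an inequality for all nondegenerate matrices (Theorem 5.1). It is attained for every $\varepsilon$ whose changes are at least 3 apart (Theorem 5.2).

All three rest on a topological theorem that holds for every real square matrix (Theorem 3.1).

Descartes' rule, applied to the characteristic polynomial, gives the upper bound and the parity in (b). González-Vega, Sendra and Sendra (2023) use it in this way for $P$-matrices and related classes. For polynomials the rule cannot be improved (Grabiner 1999), so it never guarantees more than one negative eigenvalue.

The closest criteria we know that guarantee more use symmetry, as in Jacobi's rule, or the signs of nonprincipal minors, as in Gantmacher and Krein (2002) and Kotelyanskii (1955). The nearest to (a) is a result of Alseidi, Margaliot and Garloff (2019). It gives a simple negative eigenvalue of a nonsingular matrix when *all* minors of one order have one strict sign and *all* minors of the next order have the opposite one. For a change at order 1, (a) follows from the fact of Mohan and Sridhar and Perron's theorem.

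Sign patterns of principal minors of symmetric matrices are studied by Boege, Selover and Zubkov (2024), and the topology of general multi-affine hypersurfaces by Basu and Perrucci (2022). The bounds in §5 resemble the count of two solutions per crossed eigenvalue proposed by Lazer and McKenna (1981) for boundary value problems. See Švarc (1987) for the link between such problems and (1.1).

In §2 we set up the objects we need and quote two standard results. The topological theorem is proved in §3. Eigenvalues are treated in §4 and the number of solutions in §5. Some open questions are listed in §6.

## 2. Preliminaries

Let $A\in R^{n\times n}$ be arbitrary. For $\theta\in[0,1]^n$ put $\Theta=\operatorname{diag}(\theta)$ and $M(\theta)=I-\Theta+\Theta A$. Expansion by rows gives

$$p(\theta):=\det M(\theta)=\sum_{J\subseteq N}\det A_{JJ}\prod_{i\in J}\theta_i\prod_{i\notin J}(1-\theta_i). \tag{2.1}$$

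Let $Z$ be the zero set of $p$ in the cube. It is familiar that $Z$ is empty exactly when $A$ is a $P$-matrix (Aganagić 1984).

**DEFINITION 2.1.** The *walls* of $A$ are the connected components of $Z$.

Since $Z$ is compact and semialgebraic, there are finitely many walls and each is compact (Bochnak, Coste and Roy 1998).

We identify $J\subseteq N$ with the vertex of the cube given by its indicator vector, so that $p(J)=\det A_{JJ}$. The edge joining $J$ to $J\cup\{i\}$, $i\notin J$, has *level* $|J|+1$. It is *critical* if it meets $Z$, that is, if $\chi_J\chi_{J\cup\{i\}}\le0$. As $p$ is affine on an edge, each edge meets at most one wall. On any face, $p$ is a convex combination of its values at the vertices of that face. Hence a face of positive dimension that meets $Z$ contains a critical edge.

Let $Z_d$ be the part of $Z$ lying in faces of dimension at most $d$. Writing $[x]$ for the point of real projective space $\mathbb P^{n-1}$ defined by $x\neq0$, put

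$$X=\{(\theta,[x])\in[0,1]^n\times\mathbb P^{n-1}: M(\theta)x=0\}.$$

Let $\pi:X\to Z$ be the projection, and let $X_d=\pi^{-1}(Z_d)$. In coordinates, $M(\theta)x=0$ reads

$$(1-\theta_i)x_i+\theta_i(Ax)_i=0,\qquad i\in N. \tag{2.2}$$

**LEMMA 2.1.** (i) *For every $d$, the map $\pi$ induces a bijection between the components of $X_d$ and those of $Z_d$.*

(ii) *If $A$ reverses the sign of $x\ne0$, then the set of $\theta\in[0,1]^n$ satisfying (2.2) is nonempty and lies in a single wall $W(x)$. The function $W(x)$ is locally constant on the set of such $x$.*

PROOF. (i) The map $X_d\to Z_d$ is a continuous surjection of compact spaces. Its fibres are projective spaces, so they are connected.

(ii) Since $x_i(Ax)_i\le 0$, the $i$th equation of (2.2) holds either for one $\theta_i\in[0,1]$ or for all of them. The set in question is therefore a nonempty box contained in $Z$. The sets $\{[x]:W(x)=W\}$ are disjoint and finite in number. They are compact, being the projections of the sets $\pi^{-1}(W)$. This gives local constancy. □

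**LEMMA 2.2.** *Let $\Omega$ be a union of walls. There is a continuous function $g$ on the cube, with zero set $\Omega$, such that each point of $\Omega$ has a neighbourhood on which either $\operatorname{sgn}g=\operatorname{sgn}p$ or $\operatorname{sgn}g=-\operatorname{sgn}p$.*

PROOF. Choose a relatively open set $O\supseteq\Omega$ whose closure meets $Z$ only in $\Omega$. Choose $\eta>0$ such that $|p|>\eta$ on the relative boundary of $O$. Define a map from the cube to the circle $R/2\mathbb Z$ by the value $p(\theta)/\eta$ if $\theta\in O$ and $|p(\theta)|\le\eta$, and by the value $1$ elsewhere. This map is continuous and vanishes exactly on $\Omega$.

The cube is simply connected, so the map lifts to a continuous real function $h$. Near a point of $\Omega$ we have $h=2l+p/\eta$ for a fixed integer $l$. Let $\Lambda$ be the continuous function equal to $(-1)^l(t-2l)$ on each interval $[2l-1,2l+1]$. Then $g=\Lambda\circ h$ has the stated properties. □

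Suppose that $\Omega$ contains no vertex. An edge that meets $\Omega$ then does so at one interior point, where $p$, and hence $g$, changes sign along the edge. So a path of edges from $J$ to $K$ meets $\Omega$ an odd number of times if and only if $g(J)g(K)<0$. In particular the parity does not depend on the path.

**DEFINITION 2.2.** A union of walls that contains no vertex *separates* $J$ from $K$ if this parity is odd. We write $\omega(J,K)$ for the number of walls that contain no vertex and separate $J$ from $K$.

If a union of walls separates $J$ from $K$, then at least one of its walls does. If $A$ is nondegenerate, no wall contains a vertex.

We use cohomology with compact supports and coefficients in $\mathbb Z/2$, written $H^j_c$. For compact semialgebraic sets it is ordinary cohomology $H^j$, and $H^0$ is the space of locally constant $\mathbb Z/2$-valued functions.

**THEOREM 2.1** (see Massey 1978). *Let $Y$ be a locally compact Hausdorff space and $Y'$ a closed subset. There is an exact sequence*

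$$\cdots\to H_c^j(Y\setminus Y')\to H^j_c(Y)\to H^j_c(Y')\to H_c^{j+1}(Y\setminus Y')\to\cdots .$$

*Moreover, $H^j_c(R^l\times Y)=0$ for $j<l$.*

Finally, let $A$ be nondegenerate and put $f(u)=u^+-Au^-$. The solutions of (1.1) correspond to the points $u=w-z$ of $f^{-1}(q)$. Let $O_J$ be the open orthant in which $u_i<0$ for $i\in J$ and $u_i>0$ otherwise. On its closure, $f$ is linear with determinant $\det A_{JJ}$. Thus $f$ is proper and has finite fibres, and every point $v$ has a local Brouwer degree $\operatorname{ind}(v)$.

**THEOREM 2.2** (see Lloyd 1978, Cottle, Pang and Stone 1992). *Let $A$ be nondegenerate. If $v\in O_J$, then $\operatorname{ind}(v)=\chi_J$. For any $v$, let $B$ be a closed ball about $v$ that contains no other point of $f^{-1}(f(v))$. Then for all $q$ near $f(v)$, the indices of the points of $B\cap f^{-1}(q)$ add up to $\operatorname{ind}(v)$.*

## 3. Walls and faces of dimension three

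We first show that the topology of $X$ in low degrees is determined by the small faces of the cube. The statement is in the spirit of the Lefschetz hyperplane theorem.

**THEOREM 3.1.** *Let $A$ be any real square matrix. The restriction $H^j(X)\to H^j(X_d)$ is injective if $d\ge 2j+1$ and bijective if $d\ge2j+3$. In particular, every wall meets an edge of the cube, and its intersection with $Z_3$ is connected.*

PROOF. To a point $(\theta,[x])$ of $X$ attach the sets

$$J=\{i:\theta_i=1\},\qquad T=\{i:0<\theta_i<1\},\qquad S=\{i\in T:x_i\ne0\},$$

and the sign vector $\sigma$ of $x_S$, taken up to a common change of sign. Call the set of points with given data $(J,T,S,\sigma)$ a *piece*.

Fix a nonempty piece and let $k=|T\setminus S|$. Let $V$ be the subspace defined by

$$(Ax)_i=0\ \ (i\in J),\qquad x_i=0\ \ (i\notin J\cup T),\qquad x_i=(Ax)_i=0\ \ (i\in T\setminus S).$$

These are $n-|T|+2k$ equations, so $\dim V\ge |T|-2k$. By (2.2), the piece has the following description. The vector $x$ lies in $V$. The coordinates $\theta_i\in(0,1)$ with $i\in T\setminus S$ are free. For $i\in S$ we have $x_i(Ax)_i<0$ and $\theta_i=x_i/(x_i-(Ax)_i)$.

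If $S=\emptyset$, the piece is the product of $(0,1)^{|T|}$ and the projective space of $V$. If $S\neq\emptyset$, it is homeomorphic to the product of $(0,1)^k$ and

$$\Big\{x\in V:\ \sigma_ix_i>0>\sigma_i(Ax)_i\ \ (i\in S),\quad \sum_{i\in S}\sigma_ix_i=1\Big\}.$$

This set is a nonempty open convex subset of an affine space of dimension $\dim V-1$. The piece is then an open cell of dimension

$$k+\dim V-1\ \ge\ \max\{k,\ |T|-1-k\}\ \ge\ (|T|-1)/2 .$$

Outside $X_d$ we have $|T|\ge d+1$. So in both cases Theorem 2.1 shows that every piece of $X\setminus X_d$ has $H^j_c=0$ for $2j<d$.

Let $Y_l$ be the set of points of $X\setminus X_d$ with $|T|+|S|\le l$. When a point of $X$ is moved slightly within $X$, the sets $T$ and $S$ can only grow. Hence $Y_l$ is closed in $X\setminus X_d$, and the data $(J,T,S,\sigma)$ are locally constant on $Y_l\setminus Y_{l-1}$. That difference is therefore a topological disjoint union of finitely many pieces. Induction on $l$ with the exact sequence gives

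$$H^j_c(X\setminus X_d)=0\qquad\text{for } d\ge 2j+1 .$$

The exact sequence of the pair $(X,X_d)$ now yields the first assertion.

Take $j=0$. With $d=1$ we find that every component of $X$ meets $X_1$. With $d=3$ we find that every component of $X$ contains exactly one component of $X_3$. Lemma 2.1(i) transfers both statements to $Z$. □

Theorem 3.1 allows us to tell walls apart from signs alone. Call two critical edges *linked* if they lie in a common face of dimension at most 3. A *class* is an equivalence class of the relation generated by linking. For a class $E$, let $Z(E)$ be the part of $Z$ lying in those faces of dimension at most 3 that contain an edge of $E$.

**COROLLARY 3.1.** *Let $A$ be any real square matrix. Then $Z$ is partitioned into unions of walls $\Omega(E)$, one for each class $E$, with $\Omega(E)\cap Z_3=Z(E)$. An edge meets $\Omega(E)$ if and only if it belongs to $E$.*

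*If $A$ is nondegenerate, then $\omega(J,K)$ is at least the number of classes used an odd number of times by a path of edges from $J$ to $K$.*

PROOF. The sets $Z(E)$ are compact and cover $Z_3$. To see that they are disjoint, let two faces, each of dimension 1, 2 or 3, share a point of $Z$. If their intersection has positive dimension, it contains a critical edge. Otherwise it is a vertex lying in $Z$. All edges at that vertex are critical, and any two of them are linked. In both cases the critical edges of the two faces belong to one class.

By Theorem 3.1, each wall meets exactly one of the sets $Z(E)$. Let $\Omega(E)$ be the union of the walls that meet $Z(E)$. This proves the first two assertions. If $A$ is nondegenerate and a path from $J$ to $K$ uses edges of $E$ an odd number of times, then $\Omega(E)$ separates $J$ from $K$, and so does one of its walls. □

**COROLLARY 3.2.** *If $A$ has sign sequence $\varepsilon$ and $|J|\le|K|$, then $\omega(J,K)$ is at least the number of odd clusters contained in $\{|J|+1,\dots,|K|\}$. In particular, $\omega(\emptyset,N)\ge c(\varepsilon)$.*

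PROOF. An edge is critical exactly when its level is a change. The levels of linked edges differ by at most 2. So the edges whose levels belong to a given cluster form a union of classes. A path from $J$ to $K$ uses each of the levels $|J|+1,\dots,|K|$ an odd number of times. Each odd cluster in this range therefore supplies a class that is used an odd number of times. □

**REMARK 3.1.** The determinantal form of $p$ is essential. Let $n\ge4$, and consider the multi-affine function with value $1$ at $\emptyset$ and $N$ and value $-2^{-n}$ at the other vertices. Its signs are those of an $N$-matrix of exact order 1, for which $c=2$. Yet it is positive on the whole diagonal of the cube, so no part of its zero set separates $\emptyset$ from $N$.

## 4. Negative eigenvalues

Each wall separating $\emptyset$ from $N$ produces an eigenvalue.

**THEOREM 4.1.** *Let $A$ be any real square matrix and $D$ a positive diagonal matrix. Then $DA$ has at least $\omega(\emptyset,N)$ distinct negative eigenvalues of odd algebraic multiplicity.*

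PROOF. The curve $\theta_i(t)=tD_{ii}/(1+tD_{ii})$, $0\le t\le\infty$, joins $\emptyset$ to $N$. For finite $t$,

$$M(\theta(t))=(I+tD)^{-1}(I+tDA). \tag{4.1}$$

Let the wall $W$ separate $\emptyset$ from $N$, and take $g$ from Lemma 2.2 with $\Omega=W$. The function $g(\theta(t))$ has opposite signs at $0$ and $\infty$. Its zeros are among the finitely many positive roots of $\det(I+tDA)$, so it changes sign at one of them, say $t_0$.

By Lemma 2.2 and (4.1), $\det(I+tDA)$ also changes sign at $t_0$. Hence $-1/t_0$ is an eigenvalue of $DA$ of odd multiplicity, and its eigenspace is $\ker M(\theta(t_0))$. Since $\theta(t_0)\in W$, different walls give different eigenvalues. □

**REMARK 4.1.** One cannot replace $Z_3$ by $Z_2$ in Theorem 3.1. The critical edges of $C_3$ have levels 1 and 3, and no face of dimension 2 contains both kinds. The arguments above would then give $C_3$ two negative eigenvalues.

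The next result may be viewed as a Perron theorem at an arbitrary order.

**THEOREM 4.2.** *Let $A\in R^{n\times n}$ and $1\le r\le n$. Suppose that the principal minors of orders $r-3,r-2,r-1$ have one strict sign and those of orders $r,r+1,r+2$ have the opposite strict sign, orders outside $\{0,\dots,n\}$ being ignored. Then, for every positive diagonal $D$, the matrix $DA$ has a negative eigenvalue of odd algebraic multiplicity whose eigenspace is one-dimensional.*

PROOF. All edges of level $r$ are critical, and no edge of level $r\pm1$ or $r\pm2$ is. So the edges of level $r$ form a union of classes. Let $\Omega$ be the corresponding union of walls.

Call a face *inner* if it has dimension at most 3 and contains an edge of level $r$. By Corollary 3.1, $\Omega\cap Z_3$ is the part of $Z$ in the inner faces. The vertices of these faces have sizes between $r-3$ and $r+2$, so $\Omega$ contains no vertex. An increasing path from $\emptyset$ to $N$ has just one edge of level $r$. Thus $\Omega$ separates $\emptyset$ from $N$.

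The proof of Theorem 4.1 now gives a negative eigenvalue of odd multiplicity with eigenspace $\ker M(\theta)$ for some $\theta\in\Omega$. It remains to show that this kernel is a line for every $\theta\in\Omega$.

Consider the convex polytope $\Delta=\{\theta\in[0,1]^n:\sum\theta_i=r-\frac12\}$. Its 2-skeleton $\Delta_2$ is its intersection with the inner faces. Each point of $\Delta_2$ lies in the relative interior of an inner face. The same is true of each point of $\Omega\cap Z_3$, because the smallest face containing it has a critical edge, which must have level $r$.

For $t>0$ put $(t*\theta)_i=t\theta_i/(1-\theta_i+t\theta_i)$. This is an action of the multiplicative group of positive numbers, and it preserves the relative interior of each face. Let $\theta$ lie in the relative interior of an inner face. By (2.1), $p(t*\theta)$ is a positive smooth function of $t$ times

$$\sum_J t^{|J|}\det A_{JJ}\prod_{i\in J}\theta_i\prod_{i\notin J}(1-\theta_i).$$

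Only the vertices of the face contribute, so the coefficients of this polynomial change sign exactly once. It has one positive root, and the root is simple. Hence the orbit of $\theta$ meets $\Omega$ exactly once. At that point $\ker M$ is a line, since a determinant has zero derivative at a matrix of nullity two or more. The orbit also meets $\Delta$ exactly once, because $\sum_i(t*\theta)_i$ increases strictly from a limit at most $r-1$ to a limit at least $r$.

Moving along orbits thus defines a bijection $\Omega\cap Z_3\to\Delta_2$. It is continuous, as strict monotonicity makes the solution $t$ of $\sum_i(t*\theta)_i=r-\frac12$ continuous in $\theta$. Since $\pi$ is one-to-one over $\Omega\cap Z_3$, the compact space $\pi^{-1}(\Omega\cap Z_3)$ is homeomorphic to $\Delta_2$.

The 2-skeleton of a convex polytope has $H^1=0$. The set $\pi^{-1}(\Omega)$ is open and closed in $X$, so Theorem 3.1 with $j=1$ and $d=3$ gives $H^1(\pi^{-1}(\Omega))=0$. If $\dim\ker M(\theta)\ge2$ for some $\theta\in\Omega$, then the inclusion of a projective line in $\mathbb P^{n-1}$ factors through $\pi^{-1}(\Omega)$. That inclusion is nonzero on $H^1$, a contradiction. □

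To show that the lower bound $c(\varepsilon)$ is exact, we need a way to join two sign sequences. The scaling in part (ii) below is the device of Fisher and Fuller (1958).

**LEMMA 4.1.** *Let $B\in R^{l\times l}$ and $C\in R^{h\times h}$ have sign sequences $\beta$ and $\gamma$. Let $Y$ be the $h\times l$ matrix with entries $\tau^{\alpha_{ij}}$, where the exponents $\alpha_{ij}$ are distinct members of $\{1,2,4,8,\dots\}$. Put*

$$A=\begin{bmatrix}B&BY^\top\\ YB&YBY^\top+\delta C\end{bmatrix}. \tag{4.2}$$

(i) *For all large $\tau$, and then all small $\delta>0$, the matrix $A$ has sign sequence $(\beta_0,\dots,\beta_l,\beta_l\gamma_1,\dots,\beta_l\gamma_h)$.*

(ii) *Fix such $\tau$ and $\delta$, and suppose that $B$ and $C$ have only simple eigenvalues. Then for some positive diagonal $D$, the matrix $DA$ has only simple eigenvalues, and has as many negative ones as $B$ and $C$ together.*

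PROOF. (i) Let

$$L=\begin{bmatrix}I&0\\Y&I\end{bmatrix},\qquad U=\begin{bmatrix}I\\Y\end{bmatrix},\qquad V=\begin{bmatrix}-Y^\top\\ I\end{bmatrix}.$$

Then $A=L\operatorname{diag}(B,\delta C)L^\top$. So $\det A$ has sign $\beta_l\gamma_h$, and as $\delta\to0$,

$$A\to UBU^\top,\qquad \delta A^{-1}\to VC^{-1}V^\top .$$

For $|J|=k\le l$, the Cauchy–Binet formula gives

$$\det(UBU^\top)_{JJ}=\sum_{|K|=|K'|=k}\det U_{JK}\,\det B_{KK'}\,\det U_{JK'} .$$

Put $J_1=J\cap\{1,\dots,l\}$. Then $\det U_{JK}$ vanishes unless $K\supseteq J_1$. In that case it is, up to sign, a minor of $Y$ with column set $K\setminus J_1$.

Different sets of the exponents $\alpha_{ij}$ have different sums. Hence the minors of $Y$, including the empty one, are nonzero polynomials in $\tau$ of pairwise different degrees. So a single set $K_0$ maximizes the degree of $\det U_{JK}$. For large $\tau$ the term $K=K'=K_0$ dominates, and the sum has sign $\beta_k$.

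The principal minors of $C^{-1}$ of order $h-j$ have sign $\gamma_j\gamma_h$. By the same argument, so do those of $VC^{-1}V^\top$ for large $\tau$.

Now take $\delta$ small. The principal minors of $A$ of order $k\le l$ have sign $\beta_k$. One of order $l+j$ equals $\det A$ times the complementary principal minor of $A^{-1}$, so it has sign $\beta_l\gamma_h\cdot\gamma_j\gamma_h=\beta_l\gamma_j$.

(ii) Let $D=\operatorname{diag}(I_l,\eta I_h)$. As $\eta\to0^+$,

$$DA\to\begin{bmatrix}B&*\\0&0\end{bmatrix},\qquad \eta(DA)^{-1}\to\begin{bmatrix}0&*\\0&\delta^{-1}C^{-1}\end{bmatrix}.$$

Thus $l$ eigenvalues of $DA$ tend to those of $B$, and the other $h$, divided by $\eta\delta$, tend to those of $C$. A simple real eigenvalue stays real under a small real perturbation, and the claim follows. □

We can now prove the exact form of Descartes' rule for principal minors.

**THEOREM 4.3.** *Let $\varepsilon$ be any sign sequence. Over all matrices with sign sequence $\varepsilon$, the number of negative eigenvalues, counted with multiplicity, takes exactly the values*

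$$c(\varepsilon),\ c(\varepsilon)+2,\ \dots,\ s(\varepsilon).$$

*In particular, all these matrices have $s(\varepsilon)$ negative eigenvalues if and only if the changes of $\varepsilon$ are at least 3 apart. In that case the negative eigenvalues are simple.*

PROOF. The coefficient of $t^k$ in $\det(I+tA)$ has sign $\varepsilon_k$. By Descartes' rule, the number of negative eigenvalues is at most $s=s(\varepsilon)$ and has the parity of $s$. This is also the parity of $c=c(\varepsilon)$. By Corollary 3.2 and Theorem 4.1, there are at least $c$ distinct negative eigenvalues.

Conversely, let $0\le j\le(s-c)/2$. We can choose $j$ disjoint pairs of successive changes, each pair within one cluster. Cut $1,\dots,n$ into consecutive blocks and assign a matrix to each block as follows.

- A chosen pair $k,k+1$ is a block, with matrix $C_2$.
- A chosen pair $k,k+2$ gives the block $k,k+1,k+2$, with matrix $C_3$.
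- Every remaining index $k$ is a block, with the $1\times1$ matrix $(\varepsilon_{k-1}\varepsilon_k)$.

Join these matrices in order by Lemma 4.1, noting that positive diagonal scaling preserves sign sequences. The result has sign sequence $\varepsilon$ and, by Example 1.1, exactly $s-2j$ negative eigenvalues.

Finally, $c=s$ exactly when every cluster consists of one change. □

**REMARK 4.2.** The range of six orders in Theorem 4.2 cannot in general be shortened at either end. By Theorem 4.3 there are matrices with sign sequence $(+,\dots,+,-,-,+,\dots,+)$ and no negative eigenvalue, with any positive number of plus signs on each side.

## 5. The number of solutions

The $z$-parts of two solutions of (1.1) differ by a vector whose sign is reversed by $A$. Each pair of solutions therefore determines a wall. This lets us split the degree into one integer for each wall.

**THEOREM 5.1.** *Let $A$ be nondegenerate, and let $q$ and $q'$ be nondegenerate. Suppose that* LCP$(q,A)$ *has a solution with support $J$ and* LCP$(q',A)$ *has one with support $K$. Then*

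$$m(q)+m(q')\ \ge\ 2\,\omega(J,K)+2 .$$

PROOF. Let $u\ne v$ and $f(u)=f(v)$. The vector $x=v^--u^-$ satisfies $Ax=v^+-u^+$. It is nonzero because $u\neq v$, and

$$x_i(Ax)_i=-v_i^-u_i^+-u_i^-v_i^+\le0 .$$

So Lemma 2.1 defines a wall $W(u,v):=W(x)$. For each wall $W$ and each $u\in R^n$, let $\deg_W(u)$ be the sum of $\operatorname{ind}(v)$ over all $v\neq u$ with $f(v)=f(u)$ and $W(u,v)=W$.

We examine $\deg_W$ near a point $u_0$ with at most one zero coordinate. Let $u_0,v_1,\dots,v_l$ be the points of $f^{-1}(f(u_0))$, and take disjoint closed balls $B_0,B_1,\dots,B_l$ about them. Make $B_0$ so small that the nonzero coordinates of $u_0$ keep their signs on it. By Lemma 2.1(ii) we may also assume, for $j\ge 1$, that $W(u,v)=W(u_0,v_j)$ whenever $u\in B_0$, $v\in B_j$ and $f(u)=f(v)$.

Let $u$ be close to $u_0$. Since $f$ is proper, all of $f^{-1}(f(u))$ lies in the balls. By Theorem 2.2, the balls $B_1,\dots,B_l$ together contribute $\deg_W(u_0)$ to $\deg_W(u)$. For $B_0$ there are two cases.

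*Case* (i): $u_0\in O_J$. Then $f$ is injective on $B_0$, which contributes nothing. So $\deg_W$ is locally constant on $O_J$, and hence constant there. Call its value $\deg_W(J)$.

*Case* (ii): $u_0$ lies on the common facet of $O_J$ and $O_{J'}$, where $J'=J\cup\{i\}$. Let $v\in B_0$, $v\ne u$ and $f(v)=f(u)$. Then $x=v^--u^-$ has $x_j=0$ for $j\notin J'$ and $(Ax)_j=0$ for $j\in J$. Thus (2.2) holds at a point of the edge from $J$ to $J'$, and $W(u,v)$ is the wall that meets this edge. By Theorem 2.2, $B_0$ contributes $\operatorname{ind}(u_0)-\operatorname{ind}(u)$ if the edge meets $W$. Otherwise it contributes nothing. Taking $u$ first in $O_{J'}$ and then in $O_J$, we obtain

$$\deg_W(J')-\deg_W(J)=\begin{cases}\chi_J-\chi_{J'}=\pm2&\text{if the edge meets }W,\\ 0&\text{otherwise.}\end{cases} \tag{5.1}$$

Now let $J$ and $K$ be as in the theorem. If $W$ separates them, summing (5.1) along a path gives $\deg_W(K)-\deg_W(J)\equiv2\pmod 4$. Hence $|\deg_W(J)|+|\deg_W(K)|\ge2$. As $q$ is nondegenerate, all points of $f^{-1}(q)$ have index $\pm1$, and one of them lies in $O_J$. Therefore

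$$m(q)\ \ge\ 1+\sum_W|\deg_W(J)| . \tag{5.2}$$

The same holds for $q'$ and $K$. Adding the two inequalities completes the proof. □

**REMARK 5.1.** The ordinary degree of $f$ equals $\chi_J+\sum_W\deg_W(J)$. Contributions of different walls may cancel in this sum, but they cannot cancel in (5.2). In parts (i) and (ii) below the degree is only $0$ and $1$ respectively, while the bounds can be arbitrarily large.

**COROLLARY 5.1.** *Let $A$ have sign sequence $\varepsilon$, and let $q\in\operatorname{pos}(-A)$ be nondegenerate. Then $m(q)+m(q')\ge2c(\varepsilon)+2$ for every nondegenerate $q'>0$. In particular:*

(i) *if $A<0$, then $m(q)\ge 2c(\varepsilon)$;*

(ii) *if $A>0$, then $m(q)\ge2c(\varepsilon)+1$.*

PROOF. There are solutions with support $N$ for $q$ and with support $\emptyset$ for $q'$. So Theorem 5.1 and Corollary 3.2 give the first assertion.

If $A>0$, then $z=0$ is the only solution for any $q'>0$. This proves (ii).

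If $A<0$, take $q'=(\eta,1,\dots,1)^\top$ with $\eta>0$ small. The condition $w_1\ge0$ forces $z=O(\eta)$, so $w_j>0$ and $z_j=0$ for $j\neq1$. There are exactly two solutions, with $z_1=0$ and $z_1=\eta/|a_{11}|$, and $q'$ is nondegenerate. This proves (i). □

When the changes are well separated, the inequalities can be expressed through a single number attached to $A$.

**COROLLARY 5.2.** *Let $A$ have a sign sequence whose $s$ changes are at least 3 apart, and let $\nu(k)$ be the number of changes not exceeding $k$. There is a number $\kappa\in\{0,\frac12,1,\dots,s\}$ such that*

$$m(q)\ \ge\ 1+2\,|\nu(k)-\kappa|$$

*whenever $q$ is nondegenerate and* LCP$(q,A)$ *has a solution whose support has size $k$.*

PROOF. To each such pair $(q,k)$ attach the closed interval with centre $\nu(k)$ and radius $(m(q)-1)/2$. By Theorem 5.1 and Corollary 3.2, any two of these intervals meet. Their endpoints are multiples of $\frac12$ and their centres lie in $[0,s]$. The largest of $0$ and the left endpoints lies in all of them, and we take it as $\kappa$. □

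**REMARK 5.2.** The number $\kappa$ plays the role of the *category* of Mohan, Parthasarathy and Sridhar (1994). Let $A$ be an $N$-matrix of exact order 1 with $n\ge4$. The counts in their §3 force $\kappa=\frac12$ if $A<0$, $\kappa=1$ in the first category, and $\kappa=\frac32$ if $A^{-1}<0$. The least numbers of solutions for nondegenerate vectors in the positive orthant and in $\operatorname{pos}(-A)$ are $2$ and $4$, $3$ and $3$, and $4$ and $2$ respectively. Each pair is an equality case of Corollary 5.1.

For an $N$-matrix of any exact order $k\ge1$ with $n\ge k+3$, we obtain $m(q)+m(q')\ge6$ whenever $q$ and $q'$ are nondegenerate, $q'>0$, and LCP$(q,A)$ has a solution with more than $n-k$ positive coordinates $z_i$.

The next theorem shows that the bounds are attained for any number of well separated changes.

**THEOREM 5.2.** *For every sign sequence $\varepsilon$ there are a matrix $A$ with this sequence and with $\varepsilon_1A>0$, and a nondegenerate $q\in\operatorname{pos}(-A)$, such that*

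$$m(q)=\begin{cases}2s(\varepsilon)&\text{if }\varepsilon_1=-1,\\ 2s(\varepsilon)+1&\text{if }\varepsilon_1=1.\end{cases}$$

*Hence the bounds of Corollary 5.1 are attained whenever the changes of $\varepsilon$ are at least 3 apart.*

PROOF. For $n=1$ take $A=(\varepsilon_1)$ and $q=-\varepsilon_1$.

Suppose that $B$, of order $l$, and $\bar q=-B\zeta$, with $\zeta>0$, have been found for $(\varepsilon_0,\dots,\varepsilon_l)$. Let $\bar m$ be the number of solutions of LCP$(\bar q,B)$, and put $\rho=\varepsilon_l\varepsilon_{l+1}$. We must produce $\bar m$ solutions if $\rho=1$ and $\bar m+2$ if $\rho=-1$.

Form (4.2) with $C=(\rho)$ and $Y=y^\top>0$. Take $\tau$ so large that, in addition, $b=\min_i\zeta_i/y_i$ is attained at a single index $i_0$. For small $\delta$ the matrix $A$ has the required sign sequence, and $\varepsilon_1A>0$. Put

$$q=-A\begin{bmatrix}\zeta-(b/2)y\\ b/2\end{bmatrix}\in\operatorname{pos}(-A).$$

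With $z=(\bar z,t)$ and $w=(\bar w,w_{l+1})$, the equations of (1.1) become

$$\bar w=B(\bar z+ty-\zeta),\qquad w_{l+1}=y^\top\bar w+\rho\delta(t-b/2). \tag{5.3}$$

We list the solutions for small $\delta$.

*Case* (i): $t=0$. Then $(\bar w,\bar z)$ solves LCP$(\bar q,B)$. Each of the $\bar m-1$ solutions with $\bar w\ne0$ gives $w_{l+1}>0$. The one with $\bar w=0$ gives $w_{l+1}=-\rho\delta b/2$, so it extends exactly when $\rho=-1$.

*Case* (ii): $t>0$ and $\bar w=0$. Then $w_{l+1}=0$, so $t=b/2$ and $\bar z=\zeta-(b/2)y>0$. This is one solution.

*Case* (iii): $t>0$ and $\bar w\neq0$. Then $y^\top\bar w=\rho\delta(b/2-t)$, so $\bar w=O(\delta(1+t))$. Since

$$\bar z=\zeta+B^{-1}\bar w-ty\ge0,$$

$t$ stays bounded as $\delta\to0$, and $\bar w=O(\delta)$. By complementarity some coordinate of $\bar z$ vanishes. Hence $t=b+O(\delta)$, and the vanishing coordinate can only be $i_0$. Now $y^\top\bar w>0$ forces $\rho=-1$, and $\bar w$ has a single nonzero coordinate $\mu$, in position $i_0$. The unknowns satisfy

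$$y_{i_0}\mu=\delta(t-b/2),\qquad y_{i_0}t=\zeta_{i_0}+(B^{-1})_{i_0i_0}\,\mu .$$

For small $\delta$ this system has exactly one solution, with $t$ near $b$ and $\mu>0$. When $\rho=-1$ it does give a solution of (1.1).

Every solution listed has $w+z>0$. Their number is $\bar m$ if $\rho=1$ and $\bar m+2$ if $\rho=-1$, which completes the induction.

If the changes are at least 3 apart, then $c(\varepsilon)=s(\varepsilon)$. Equality then holds in Corollary 5.1, with $q'$ chosen as in its proof. □

## 6. Concluding remarks

The condition $n\ge k+3$ in the theory of $N$-matrices of exact order $k$ is thus one instance of a general rule: sign changes of principal minors can cancel only through chains of faces of dimension at most three. Applied to $-A$, the results of §4 give the corresponding statements for positive eigenvalues.

Three questions remain open. We do not know whether the eigenvalue in Theorem 4.2 can always be taken algebraically simple; Theorem 4.3 gives this when $A$ has a full sign sequence with changes at least 3 apart. We have not determined the best bound in Corollary 5.1 when some cluster contains several changes. Finally, Theorem 5.1 proves that further solutions exist, but we give no efficient method for finding them.
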